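# Natural Actor-Critic Without Exploration Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural policy gradient needs a number of iterations that is polynomial in the effective horizon $H=1/(1-\gamma)$. Its online version, the two-time-scale natural actor-critic algorithm, is known to converge globally under $\epsilon$-greedy sampling, while several related methods converge with no exploration at all. In this paper, we determine what the $\epsilon$-greedy step is worth.

We construct an ergodic Markov decision process with $\tilde{\mathcal O}(H)$ states, in which every policy mixes in $\tilde{\mathcal O}(H)$ steps and visits every state frequently. On this process, the algorithm with a zero initial critic and no exploration needs $|\mathcal A|^{\Omega(H)}$ samples to reach constant accuracy. This holds for all non-increasing critic step sizes and all actor step sizes. Conversely, $|\mathcal A|^{H}$ samples suffice in every ergodic process, up to polynomial factors, and the two exponents agree to leading order for large action sets. An inverse polynomial amount of $\epsilon$-greedy exploration makes the sample complexity polynomial. The lower bound extends to a broad class of batch critics, including noise-free ones.

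## 1. Introduction

In reinforcement learning (RL), an agent must find a good policy for a Markov decision process (MDP) from its own experience. Natural policy gradient (NPG) [10] has a particularly strong guarantee for this task. Given exact action values, its iteration complexity is polynomial in the effective horizon $H$ and independent of the number of states [2]. In contrast, ordinary softmax policy gradient can take exponential time [15].

Actor-critic (AC) methods [14] replace the exact action values by the estimates of a critic. Khodadadian, Doan, Romberg and Maguluri [12] analyzed the online natural AC algorithm, which makes one critic update and one actor update per transition. For ergodic MDPs, they proved that $\tilde{\mathcal O}(\delta^{-6})$ samples give a $\delta$-optimal policy. Their algorithm samples actions $\epsilon$-greedily, and they argued, through a heuristic and a simulation, that this step is necessary.

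Later work pointed the other way. NPG keeps the probability of optimal actions bounded away from zero, and this yields convergence without exploration for several batch methods [8, 17]. Some of the resulting constants are exponential in $H$, but it was unclear whether this reflects the algorithms or their analyses. The known failures of on-policy NPG [5, 18] do not decide the matter, since they occur in bandits, where small step sizes are enough to reach any fixed accuracy efficiently.

We show that exploration is unnecessary for reaching a given accuracy, but necessary for reaching it in polynomial time.

**Main contributions:**

- We prove an exponential lower bound for the algorithm of [12] without exploration. A single well-covered, rapidly mixing MDP defeats all non-increasing critic step sizes and all actor step sizes, even those tuned to that MDP. When the two time scales are well separated, no initialization of the critic helps.
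- With the decaying step sizes of [12] and no exploration, the algorithm commits to a wrong action forever, with probability tending to one.
- We prove a lower bound of $|\mathcal A|^{cH}$, with $c$ arbitrarily close to one, for every critic that is accurate on-policy and is not optimistic. Here the step sizes and batch sizes may depend on the data.
- We prove a matching upper bound. Up to polynomial factors, $\min\{1/\epsilon,|\mathcal A|^H\}$ samples suffice for every small $\epsilon\ge0$.

### 1.1 Related works

**Actor-critic:** The dependence on $\delta$ in [12] has since been improved to $\tilde{\mathcal O}(\delta^{-2})$ for related algorithms with Markovian data [7, 16]. With a generative model, NPG is nearly minimax optimal in finite-horizon problems [3]. Our question concerns the dependence on $H$ when all actions are drawn from the actor's own policy.

**Implicit exploration:** Hu, Ji and Telgarsky [8] prove an $\tilde{\mathcal O}(\delta^{-16})$ bound for a batch AC method without exploration, with MDP-dependent constants. Li and Lan [17] obtain $\tilde{\mathcal O}(\delta^{-2})$ with a truncated Monte Carlo critic, and their constant is exponential in $H$ for the NPG update. They avoid this factor by using a Tsallis divergence (see also [9]) or a different, value-based estimator. These are the closest works to ours, and our upper bound uses their idea for bounding the probability of optimal actions. To our knowledge, no corresponding lower bound was known.

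**Lower bounds:** Combination locks are the classical hard instances for undirected exploration; see [2, 11] and, recently, [20]. They are hard because the reward is almost never observed, and exploratory restarts are the classical remedy [11]. Our instance has such restarts, and its reward is observed frequently. It also has a decoy reward, as in [1] and the example of [12]. States are learned one after another, as in the lower bound for softmax policy gradient [15], where NPG is the efficient benchmark. Premature commitment in bandits is studied in [4, 5, 18].

## 2. Natural Actor-Critic with On-Policy Samples

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ with rewards in $[0,1]$. We write $H=1/(1-\gamma)$ and $K=|\mathcal A|\ge2$. The discounted value functions of a policy $\pi$ are $V^\pi(s)$ and $Q^\pi(s,a)$, and both lie in $[0,H]$. Without an argument, $V^\pi$ and $V^*=\max_\pi V^\pi$ refer to the initial state $S_0$. NPG performs the update
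$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta_tQ^{\pi_t}(s,a)).$$

### 2.1 The Two-Time-Scale Algorithm

We study the algorithm of [12] without modification. We write $X_t=(S_t,A_t)$.

> **Algorithm 1.** *Input:* $T$, deterministic sequences $\alpha_t,\epsilon_t\in[0,1]$ and $\beta_t\ge0$, and a table $Q_0$ with entries in $[0,H]$.
>
> Let $\pi_0=\hat\pi_0$ be uniform and draw $A_0\sim\pi_0(\cdot|S_0)$. For $t=0,\dots,T$:
>
> 1. Draw $S_{t+1}\sim\mathcal P(\cdot|X_t)$ and $A_{t+1}\sim\hat\pi_t(\cdot|S_{t+1})$.
> 2. Set $Q_{t+1}(X_t)=(1-\alpha_t)Q_t(X_t)+\alpha_t[\mathcal R(X_t)+\gamma Q_t(X_{t+1})]$, and keep the other entries.
> 3. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta_tQ_{t+1}(s,a))$ for all $s,a$.
> 4. Set $\hat\pi_{t+1}=\epsilon_t/K+(1-\epsilon_t)\pi_{t+1}$.
>
> *Output:* $\hat\pi_{\hat T}$, where $\mathbb P(\hat T=t)\propto\beta_t$ for $0\le t\le T$.

All entries of $Q_t$ remain in $[0,H]$. We call $\sum_{u<t}\beta_uQ_{u+1}(s,a)$ the *logit* of $(s,a)$, so that $\pi_t(\cdot|s)$ is the softmax of the logits at $s$. The *odds* of an action with probability $p$ are $p/(1-p)$.

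## 3. Main Result: The Sample Complexity With and Without Exploration

We work under the assumption of [12].

**Assumption 3.1.** Every deterministic policy induces an irreducible and aperiodic Markov chain on $\mathcal S$.

To quantify it, let $\tau$ be the least integer such that, after any history and however later actions are chosen, each given state is visited in the next $\tau$ steps with probability at least $1/2$. This number is finite under Assumption 3.1 (Appendix C).

In the lower bounds, $K\ge2$ and $\eta\in(0,1/5)$ are fixed and $H$ is large. The notations $o(1)$ and $\mathcal O(\cdot)$ then refer to $H\to\infty$ and depend only on $K$ and $\eta$. Define
$$\kappa(\lambda)=\frac{e^{1/4}}{K}\Big(1+\frac{20}{\lambda-1}\Big),\qquad \Phi=\max_{\lambda>1}\frac1\lambda\log\frac1{\kappa(\lambda)}.$$
The choices $\lambda=101$ and $\lambda=1+1/\log K$ give
$$e^{\Phi}\ge\max\Big\{K^{1/300},\ \frac{K}{75\log K}\Big\}.\tag{1}$$

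**Theorem 3.1.** *For every large $H$ there is an MDP $\mathcal M_H$ with $K$ actions and $\mathcal O(H\log H)$ states that satisfies Assumption 3.1, has $\tau=\mathcal O(H^2\log^2H)$, has mixing time $\mathcal O(H\log H)$ under every policy, and has the following property.*

*Run Algorithm 1 on $\mathcal M_H$ with any non-increasing $\alpha_t$, and suppose that either*

*(a) $Q_0=0$ and $\beta_t$ is arbitrary, or*

*(b) $Q_0$ is arbitrary and $\beta_t\le H^{-6}\alpha_t$ for all $t$.*

*If $T\le e^{(1-5\eta)\Phi H}$, then*
$$\mathbb P\Big(V^*-V^{\hat\pi_t}\ge\frac{\eta^2}{8}\ \text{ for all }t\le T\Big)\ \ge\ 1-\sum_{t<T}\epsilon_t-o(1).$$

Case (a) includes single-time-scale methods, increasing actor steps, batch methods ($\beta_t=0$ inside a batch), and a warm-up phase under the uniform policy. For decaying step sizes, the failure is permanent.

**Corollary 3.1.1.** *Fix $\alpha\in(0,1]$, $\beta>0$ and $\nu,\sigma\in[0,1)$. Let $\alpha_t=\alpha(t+1)^{-\nu}$, $\beta_t=\beta(t+1)^{-\sigma}$, $\epsilon_t=0$ and $Q_0=0$. On $\mathcal M_H$, the probability that $V^*-V^{\pi_t}\ge\eta^2/8$ for all $t\ge0$ tends to one as $H\to\infty$.*

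The obstruction is not specific to temporal difference learning. Consider any method that starts from the uniform policy and works in rounds. In round $k$ it collects samples with actions drawn from $\pi_k$, forms a table $\hat Q_k$, and sets $\pi_{k+1}\propto\pi_k\exp(\beta_k\hat Q_k)$. The states may be generated in any way, including by resets. The length of the round and $\beta_k\ge0$ may depend on the data. Call round $k$ *conservative* if, for all $s$ and $a$:

- **(C1)** $0\le\hat Q_k(s,a)\le\max_{j\le k}Q^{\pi_j}(s,a)+H^{-2}$;
- **(C2)** $\sum_{a'}\pi_k(a'|s)\big(Q^{\pi_k}(s,a')-\hat Q_k(s,a')\big)^+\le H^{-2}$;
- **(C3)** if $k\ge1$ and $(s,a)$ was not tried in round $k$, then $\hat Q_k(s,a)\le\max_{j<k}\hat Q_j(s,a)$.

Two examples motivate this definition, both with sufficiently long rounds. One is an oracle that writes the exact value of every tried pair into an initially zero table. The other averages many rollouts for actions above a small probability threshold and gives all other actions the worst value, as in the truncation of [17].

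**Theorem 3.2.** *Run such a method on $\mathcal M_H$. With probability $1-o(1)$, every policy $\pi_k$ that is produced by conservative rounds using at most $K^{(1-5\eta)H}$ samples in total satisfies $V^*-V^{\pi_k}\ge\eta^2/8$.*

The next theorem shows that $K^H$ is also sufficient. In it, $\tilde{\mathcal O}$ hides absolute constants and logarithms of $|\mathcal S|,K,H,\tau$ and $1/\delta$.

**Theorem 3.3.** *Consider any MDP satisfying Assumption 3.1, and let $\delta\in(0,1)$. Let $\epsilon_t\equiv\epsilon\in[0,\bar\epsilon]$, where $\bar\epsilon=\delta/(256H^3(H\log K+1))$. There are constant step sizes such that, for every $Q_0$, Algorithm 1 achieves $\mathbb E[V^*-V^{\hat\pi_{\hat T}}]\le\delta$ with*
$$T=\tilde{\mathcal O}\left(\frac{\tau H^{16}}{\delta^4}\Big(\min\Big\{\frac K\epsilon,\ K^H\Big\}+\frac{KH^4}{\delta}\Big)\right).$$

We have not optimized the polynomial factors. Combining the bounds gives the following.

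**Corollary 3.3.1.** *Let $\delta=\eta^2/20$ and $\epsilon\in[0,\bar\epsilon]$. Let $T^*(\epsilon)$ be the least $T$ for which Algorithm 1, with $Q_0=0$, $\epsilon_t\equiv\epsilon$, some non-increasing $\alpha_t$ and some $\beta_t$, has expected error at most $\delta$ on $\mathcal M_H$. For large $H$,*
$$\min\Big\{\frac1{2\epsilon},\ e^{(1-5\eta)\Phi H}\Big\}\ \le\ T^*(\epsilon)\ \le\ H^{\mathcal O(1)}\min\Big\{\frac1\epsilon,\ K^H\Big\}.$$

By (1), $\log T^*(0)$ has order $H\log K$, and the leading constant tends to one as $K\to\infty$ and $\eta\to0$. Without exploration, natural AC thus costs about as much as enumerating all action sequences of length $H$. With $\epsilon=\bar\epsilon$, its cost is polynomial.

## 4. Why Ergodicity Cannot Replace Exploration

**(I) The MDP:** Set
$$n=\lceil H\log(1/\eta)\rceil,\qquad L=\lceil4H\log H\rceil,\qquad \rho=(1-\eta)\gamma^n.$$
Then $\gamma^n\le\eta$, $\gamma^n\to\eta$, and $H\gamma^L\le H^{-3}$. Fix one action $g$. The states are:

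- the initial state $o$;
- lock states $y_i$ and dead states $d_i$, for $1\le i\le n+1$;
- waiting states $w_i$, for $2\le i\le n+1$;
- corridor states $c_1,\dots,c_{2L}$.

We call $i$ the *level* of $y_i,d_i,w_i$, and we call $s_\star=y_{n+1}$ the *entrance*. Actions matter only at lock states.

| State | Next state |
|---|---|
| $o$ | $s_\star$, $w_{n+1}$ or $d_{n+1}$, each with probability $1/3$ |
| $y_i$, $i\ge2$ | $y_{i-1}$ under $g$, and $d_{i-1}$ otherwise |
| $w_i$ | $y_{i-1}$ with probability $1/(i-1)$, and $w_{i-1}$ otherwise |
| $d_i$, $i\ge2$ | $d_{i-1}$ |
| $y_1$, $d_1$ | $c_J$, with $J$ uniform on $\{L+1,\dots,2L\}$ |
| $c_j$ | $c_{j-1}$, where $c_0=o$ |

The only nonzero rewards are $\mathcal R(y_1,g)=1$ and $\mathcal R(s_\star,a)=\rho$ for $a\ne g$. We call the latter actions *safe*. The waiting states restart the agent at a uniformly random one of $y_1,\dots,y_n$. The corridor makes the discounted effect of later passes negligible.

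**Lemma 4.1.** *The MDP $\mathcal M_H$ satisfies Assumption 3.1 with $\tau\le12L^2$. Every policy has mixing time $\mathcal O(L)$ and stationary probabilities at least $1/(9L^2)$. Moreover, for every policy $\pi$,*
$$Q^\pi(y_i,g)\le\gamma^{i-1}\prod_{j<i}\pi(g|y_j)+H^{-3},\qquad Q^\pi(s_\star,a)\ge\rho\quad(a\ne g),\tag{2}$$
*and $\pi(g|s_\star)\le0.6$ implies $V^*-V^\pi\ge\eta^2/8$.*

**(II) The mechanism:** For intuition, consider exact NPG with infinitesimal steps of total size $B$, and ignore the term $H^{-3}$. The logits of $g$ along the lock satisfy
$$\theta_1=B,\qquad\theta_{i+1}=\gamma F(\theta_i),\qquad F(\theta)=\log\frac{e^\theta+K-1}{K}.\tag{3}$$
This is an instance of the correspondence between NPG and entropy regularization [19]. Since $F(\theta)\approx\theta-\log K$ for large $\theta$, each level subtracts $\log K$. The reward therefore reaches the entrance only when $\gamma^nB\approx(1-\eta)H\log K$.

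By then the safe actions have logit $\rho B$, and $g$ has probability about $K^{-(1-\eta)^2H}$ at the entrance. Exact NPG recovers, because it is told that the value of $g$ has risen. A critic must try $g$ to find out. Ergodicity brings the agent to the entrance often, but it does not make the agent try $g$ there.

## 5. Proof of Theorem 3.1: Propagation Analysis

With arbitrary step sizes, the critic may be very noisy and need not track $Q^{\pi_t}$, so we cannot compare Algorithm 1 with (3). We instead bound directly how fast the reward can travel up the lock.

We may assume $\epsilon_t\equiv0$. Indeed, with probability at least $1-\sum_{t<T}\epsilon_t$, no exploratory draw affects $\pi_0,\dots,\pi_T$, and mixing with the uniform policy preserves the inequality $\pi_t(g|s_\star)\le0.6$. By Lemma 4.1, it suffices to prove that this inequality holds for all $t\le T$ with probability $1-o(1)$.

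*Episode* $k\ge1$ starts at the $k$-th visit to level $n+1$ and ends with the following visit to $o$. It lasts at most $3L$ steps. Let $t_{k,i}$ be its time at level $i$, so that $t_{k,i+1}=t_{k,i}-1$. Let $\bar\alpha_k=\alpha_{t_{k,n+1}}$ be its largest critic step size. With $m=\lceil\sqrt H\rceil$, define
$$\Sigma_k=\sum_{m<j\le k}\bar\alpha_j,\qquad \ell_k=\min\{1,\Sigma_k/m\},\qquad b_t=\sum_{u<t}\beta_u\,\ell(u).$$
Here $\ell(u)=\ell_k$ for $u$ in episode $k$, and $\ell(0)=0$. The clock $b_t$ discounts actor steps taken before the critic has learned anything. We use the convention $0/0=0$.

Next we isolate the part of the critic that comes directly from the two rewards. Define $q_i(t)$ for $1\le i\le n+1$, and $z_a(t)$ for $a\ne g$. These variables start at zero and change only as follows:
$$\begin{aligned}
q_i(t+1)&=(1-\alpha_t)q_i(t)+\alpha_t\mathbf 1\{A_{t+1}=g\}\,q_{i-1}(t)&&\text{if }X_t=(y_i,g),\ i\ge2,\\
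q_1(t+1)&=(1-\alpha_t)q_1(t)+\alpha_t&&\text{if }X_t=(y_1,g),\\
z_a(t+1)&=(1-\alpha_t)z_a(t)+\alpha_t&&\text{if }X_t=(s_\star,a).
\end{aligned}$$
Let $D_t(y_i,g)=\gamma^{i-1}q_i(t)$ and $D_t(s_\star,a)=\rho z_a(t)$, let $D_t$ vanish elsewhere, and put $\Delta_t=Q_t-D_t$.

**Lemma 5.1.** *We have $q_i(u+1)\le\ell(u)$ for all $u$ and all $i\ge2m$. For every pair $x$ at a lock state and every $t$,*
$$\Delta_t(x)\ge0,\qquad\sum_{u<t}\beta_u\Delta_{u+1}(x)\le\frac2H+\frac{2b_t}{H^3}.\tag{4}$$
*In case (a) these statements hold surely. In case (b) they hold surely after an entrywise modification of the table at one deterministic time, which has no effect with probability $1-o(1)$.*

In case (b) we work with the modified process. The corridor lengths can be drawn in advance, independently of all other randomness, and **from now on we condition on them**. Then $t_{k,i}$, $\ell_k$ and $b_t$ are deterministic.

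Let $h=1/20$ and $\theta_i(t)=\gamma^{i-1}\sum_{u<t}\beta_uq_i(u+1)$. When $b_t\le H^2$, the sum in (4) is at most $h$. Therefore
$$\frac{e^{-h}}{K-1}\le\frac{\pi_t(g|y_i)}{1-\pi_t(g|y_i)}\le\frac{e^{\theta_i(t)+h}}{K-1},\qquad\pi_t(g|y_i)\le\frac{e^{\theta_i(t)+h}}K.\tag{5}$$
The lower bound holds for $i\le n$, and the upper bounds hold for $i\le n+1$.

Let $q_{i,k}$ be the value of $q_i$ after episode $k$, with $q_{i,0}=0$. Define
$$p_{i,k}=\pi_{t_{k,i}-1}(g|y_i),\qquad\theta_{i,k}=\theta_i(t_{k,i}-1),\qquad\chi_{i,k}=\mathbf 1\{\theta_{j,k}\le h\text{ for all }j\ge i\},$$
and $\chi_{i,0}=1$. Thus $\chi_{i,k}=1$ says that the levels from $i$ upward have not yet reacted to the reward. This indicator is non-increasing in $k$. The entries of level $i$ are updated only at level $i$, so $p_{i,k}$, $\theta_{i,k}$ and $\chi_{i,k}$ are measurable with respect to the history $\mathcal F_k$ preceding episode $k$.

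**Proposition 5.1.** *Let $\Lambda=(1-2\eta)\Phi H$. For every $k\ge1$,*
$$\mathbb E[\chi_{n+1,k}\,q_{n,k}]\le\ell_k\min\big\{1,\exp(\gamma^{n-1}b_{t_{k,n}}-\Lambda)\big\}.$$

### 5.1 Proof of Proposition 5.1

We use an exponentially weighted first moment, in the spirit of first-birth estimates for branching processes [13]. Let $\lambda$ attain the maximum defining $\Phi$, and let $\kappa=\kappa(\lambda)=e^{-\lambda\Phi}$. Set
$$C_{2m}=1,\qquad C_{i+1}=\big(\kappa\,(1+n\,0.6^{\,n-i})\,C_i\big)^\gamma.$$
We prove by induction on $i=2m,\dots,n$ that
$$x_{i,k}:=\mathbb E[\chi_{i,k}q_{i,k}]\le\ell_kC_i\exp(\lambda\gamma^{i-1}b_{t_{k,i}})\quad\text{whenever }b_{t_{k,i}}\le H^2.\tag{6}$$
Lemma 5.1 gives the case $i=2m$. Assume (6) for some $i\le n$. Fix $k$ with $b:=b_{t_{k,i+1}}\le H^2$, and write $\omega=\gamma^{i-1}$.

*Step 1: level $i$ is unlikely to react early.* For $u<t_{k,i+1}$, let $k(u)<k$ be the last episode with $t_{k(u),i}\le u$, or zero if there is none. Then $q_i(u+1)=q_{i,k(u)}$. For $v\in[b_u,b_{u+1})$, put
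$$f(v)=q_i(u+1)/\ell(u)\in[0,1],\qquad\bar\chi(v)=\chi_{i,k(u)}.$$
Then $\theta_{i,k}=\omega\int_0^bf$. If $k(u)=0$ then $f(v)=0$. Otherwise $\ell_{k(u)}\le\ell(u)$ and $b_{t_{k(u),i}}\le v$. So (6) gives
$$\mathbb E[\bar\chi(v)f(v)]\le C_ie^{\lambda\omega v}.$$

Suppose $\chi_{i+1,k}=1$ and $\chi_{i,k}=0$. Then $\theta_{i,k}>h$, so $\omega\int_0^{v_0}f=h$ for some $v_0<b$. All $\theta_j$ are non-decreasing in time, so $\bar\chi=1$ on $[0,v_0)$. Since $f\le1$,
$$e^{\theta_{i,k}-h}\le e^{\omega(b-v_0)}\le\frac\omega h\int_0^b\bar\chi(v)f(v)e^{\omega(b-v)}\,dv.$$
Taking expectations and integrating gives
$$\mathbb E\big[(\chi_{i+1,k}-\chi_{i,k})\,e^{\theta_{i,k}-h}\big]\le\frac{20}{\lambda-1}\,C_ie^{\lambda\omega b}.\tag{7}$$

*Step 2: the mean target of level $i+1$.* On $\{\chi_{i,k}=1\}$, we use $p_{i,k}\le e^{2h}/K$, $\chi_{i,k}\le\chi_{i,k-1}$ and (6). On $\{\chi_{i+1,k}-\chi_{i,k}=1\}$, we use $q_{i,k-1}\le\ell_k$, (5) and (7). Together these give
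$$\mathbb E[\chi_{i+1,k}\,p_{i,k}\,q_{i,k-1}]\le G_k:=\frac{e^{2h}}K\Big(1+\frac{20}{\lambda-1}\Big)\ell_kC_i\exp(\lambda\omega b_{t_{k,i+1}}).$$
The sequence $G_k$ is non-decreasing.

*Step 3: the effect of adaptive sampling.* Let $i<n$. Given $\mathcal F_k$, episode $k$ visits $(y_{i+1},g)$ with probability
$$r_k=\frac1{3n}\sum_{j=i+1}^n\ \prod_{l=i+1}^jp_{l,k}+\frac13\prod_{l=i+1}^{n+1}p_{l,k}.$$
Let $\underline p$ and $\bar p<0.6$ be the probabilities with odds $e^{-h}/(K-1)$ and $e^{2h}/(K-1)$. On $\{\chi_{i+1,k}=1\}$, (5) gives $\underline r\le r_k\le\bar r$, where
$$\underline r=\frac1{3n}\sum_{j=1}^{n-i}\underline p^{\,j},\qquad\bar r=\frac{1+n\bar p^{\,n-i}}{3n}\sum_{j=1}^{n-i}\bar p^{\,j}.$$
The ratio of the two geometric sums is at most the ratio of the odds. Hence $\bar r/\underline r\le e^{3h}(1+n\,0.6^{\,n-i})$.

With $\alpha=\alpha_{t_{k,i+1}}$, the definition of $q_{i+1}$ gives
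$$\mathbb E[q_{i+1,k}\mid\mathcal F_k]=(1-\alpha r_k)\,q_{i+1,k-1}+\alpha r_k\,p_{i,k}\,q_{i,k-1}.$$
Multiplying by $\chi_{i+1,k}\le\chi_{i+1,k-1}$ and taking expectations, we get
$$x_{i+1,k}\le(1-\alpha\underline r)\,x_{i+1,k-1}+\alpha\bar rG_k.$$
Since $G_k$ is non-decreasing, induction on $k$ gives $x_{i+1,k}\le(\bar r/\underline r)G_k$. Also $x_{i+1,k}\le\ell_k$. As $5h=1/4$,
$$x_{i+1,k}\le\ell_k\min\big\{1,\ \kappa(1+n\,0.6^{\,n-i})C_ie^{\lambda\omega b}\big\}.$$
The inequality $\min\{1,x\}\le x^\gamma$ now proves (6) for $i+1$.

*Step 4: conclusion.* Using $\log(1+x)\le\sqrt x$ and $\gamma^{n-2m}\to\eta$, we have
$$\log C_n\le-\lambda\Phi\sum_{j=1}^{n-2m}\gamma^j+\mathcal O(\sqrt n)=-\lambda\Phi H\,(1-\eta-o(1)).$$
If $b_{t_{k,n}}\le H^2$, then (6) and (7) with $i=n$ give
$$\mathbb E[\chi_{n+1,k}q_{n,k}]\le\ell_k\Big(1+\frac{20}{\lambda-1}\Big)C_ne^{\lambda\gamma^{n-1}b_{t_{k,n}}}\le\ell_k\,e^{\lambda(\gamma^{n-1}b_{t_{k,n}}-\Lambda)}.$$
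The left side is always at most $\ell_k$, and $\lambda>1$, so the proposition follows in this case. If $b_{t_{k,n}}>H^2$, the minimum in the proposition equals one, and the bound is immediate. ∎

### 5.2 Proof of Theorem 3.1

Let $I_k$ indicate that episode $k$ takes a safe action at $s_\star$. Let $\mathcal B_k$ be the event that $\sum_{l\le j}I_l\ge(j-m)/10$ for all $j\le k$.

**Lemma 5.2.** *On $\mathcal B_k$, for all $t\le t_{k+1,n+1}$,*
$$\max_{a\ne g}\sum_{u<t}\beta_uz_a(u+1)\ge(1-o(1))\,b_t.$$

We measure the information that has reached the entrance by
$$M_k=\sum_{j\le k}\mathbf 1\{X_{t_{j,n+1}}=(s_\star,g)\}\,\frac{q_{n,j-1}}{\ell_{j-1}}.$$
Since $q_{n+1,k}$ is a convex combination of zero and its past targets, $q_{n+1,k}\le\ell_kM_k$. Define the decreasing events
$$\mathcal W_k=\mathcal B_k\cap\{M_k\le H^{-3}\}\in\mathcal F_{k+1}.$$

Suppose $\mathcal W_k$ holds and $t\le t_{k+1,n+1}$. Then $\theta_{n+1}(t)\le H^{-3}b_t$. By (4), the logit of $(s_\star,g)$ is at most $2/H+3H^{-3}b_t$. By Lemma 5.2, some safe action has logit at least $(1-o(1))\rho b_t$. For large $H$, it follows that
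$$\frac{\pi_t(g|s_\star)}{1-\pi_t(g|s_\star)}\le\frac32\exp\big(-(1-2\eta)\gamma^{n-1}b_t\big).\tag{8}$$
In particular $\pi_t(g|s_\star)\le0.6$. It remains to show that $\mathbb P(\mathcal W_T)=1-o(1)$. There are two ways in which $\mathcal W_k$ can first fail.

*Too few safe actions.* On $\mathcal W_{k-1}$, (8) gives $\mathbb P(I_k=1\mid\mathcal F_k)\ge2/15$. The event $\mathcal W_{k-1}\setminus\mathcal B_k$ is empty for $k\le m$. For $k>m$, the Azuma–Hoeffding inequality bounds its probability by $e^{-k/450}$. The sum over all $k>m$ is $o(1)$.

*Information reaches the entrance.* We have $M_1=0$. For $k\ge2$, put $v=\gamma^{n-1}b_{t_{k-1,n}}$. If $b_{t_{k-1,n}}\le H^2$, then $\mathcal W_{k-1}$ implies $\chi_{n+1,k-1}=1$, and Proposition 5.1 gives
$$\mathbb E\big[\mathbf 1_{\mathcal W_{k-1}}\,q_{n,k-1}/\ell_{k-1}\big]\le\min\{1,e^{v-\Lambda}\}.$$
If $b_{t_{k-1,n}}>H^2$, this bound is trivial. On $\mathcal W_{k-1}$, by (8), episode $k$ visits $(s_\star,g)$ with conditional probability at most $e^{-(1-2\eta)v}$. Therefore
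$$\mathbb E\big[\mathbf 1_{\mathcal W_{k-1}}(M_k-M_{k-1})\big]\le e^{-(1-2\eta)v}\min\{1,e^{v-\Lambda}\}\le e^{-(1-2\eta)\Lambda}.\tag{9}$$
The last bound does not depend on $v$. When $v$ is small there is nothing to learn from trying $g$, and when $v$ is large $g$ is not tried.

Summing (9) over $k\le T$ and applying Markov's inequality, the second kind of failure has probability at most
$$H^3\,T\,e^{-(1-2\eta)^2\Phi H}\le H^3e^{-\eta\Phi H}=o(1).$$
All estimates are uniform in the corridor lengths, so the conditioning can be removed. ∎

#### 5.2.1 Proof of Corollary 3.1.1

Take $T=\lfloor e^{(1-5\eta)\Phi H}\rfloor$. Since $\bar\alpha_k\ge\alpha(3Lk)^{-\nu}$, we have $\ell(u)=1$ after polynomially many steps. Hence $b_{t_{k-1,n}}\ge\beta k^{1-\sigma}/3$ for all $k>T$, once $H$ is large. For these $k$, the middle expression in (9) is at most $\exp(-\eta\beta k^{1-\sigma}/6)$. Its sum over $k>T$ is $o(H^{-3})$. The argument above then shows that all the events $\mathcal W_k$ hold simultaneously with probability tending to one. ∎

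#### 5.2.2 Proof of Corollary 3.3.1

If $T$ is at most the stated lower bound, then $\sum_{t<T}\epsilon_t\le1/2$. By Theorem 3.1, the expected error is at least $(1/2-o(1))\eta^2/8>\delta$. The upper bound follows from Theorem 3.3 and Lemma 4.1. ∎

## 6. Conclusion

We have shown that $\epsilon$-greedy sampling separates polynomial from exponential sample complexity for natural AC, even when all policies mix quickly and cover all states. Without it, the algorithm can still reach any accuracy, but it may need $|\mathcal A|^{\Theta(H)}$ samples.

Two questions remain open. For a fixed number of actions, Theorem 3.1 determines the exponent only up to a constant factor. Also, our lower bounds do not cover an optimistic initial critic combined with a fast actor, or critics that raise the values of untried actions.

# Appendices

Appendix A proves the lemmas used for Theorem 3.1. Appendices B and C prove Theorems 3.2 and 3.3.

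## A. Details of the Proof of Theorem 3.1

*Proof of Lemma 4.1:* An episode lasts $n+2+J\le3L$ steps, whatever the actions. It visits any given state with probability at least $\min\{1/(3n),1/L\}\ge1/(3L)$. This gives irreducibility and the bound on stationary probabilities. The return time to $o$ takes consecutive values, which gives aperiodicity. A state is missed in $3L$ complete episodes with probability at most $1/e$, so $\tau\le3L+9L^2\le12L^2$.

For mixing, consider two copies of the chain. Their first visits to $o$ are at most $3L$ steps apart. Two copies of $J$ can be coupled to differ by any prescribed integer of absolute value at most $L/2$, with probability at least $1/2$. After seven further episodes, the copies have therefore met at $o$ with probability at least $2^{-7}$. Hence the mixing time is $\mathcal O(L)$.

Seen from a lock state, later episodes contribute between $0$ and $H\gamma^L\le H^{-3}$ to the value, and this contribution does not depend on the action. This proves (2). It also shows that $g$ is optimal everywhere, and that a safe action loses $\gamma^n-\rho=\eta\gamma^n$. If $\pi(g|s_\star)\le0.6$, then for large $H$,
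$$V^*-V^\pi\ge\frac\gamma3\big(V^*(s_\star)-V^\pi(s_\star)\big)\ge\frac{0.4}3\,\eta\gamma^{n+1}\ge\frac{\eta^2}8.\qquad\square$$

*Proof of Lemma 5.1:* Let $P_{i,k}$ be the probability that independent Bernoulli variables with means $\bar\alpha_1,\dots,\bar\alpha_k$ have sum at least $i$. Then
$$P_{0,k}=1,\qquad P_{i,k}=(1-\bar\alpha_k)P_{i,k-1}+\bar\alpha_kP_{i-1,k-1}.$$
In episode $k$, the variable $q_i$ is updated at most once, before $q_{i-1}$, and with step size at most $\bar\alpha_k$. By induction, $q_i\le P_{i,k}$ up to the end of that episode. Markov's inequality, applied to the Bernoulli variables after the first $m$, gives $P_{i,k}\le\ell_k$ for $i\ge2m$. This proves the first claim.

*Case (a).* Since $Q_t(o,\cdot)\le H$, the same induction along the corridor gives $Q(c_j,\cdot)\le H\gamma^jP_{j,k}$. For $j>L$, this is at most $H^{-3}\ell_k$. When $X_t$ is at a lock or dead state,
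$$\Delta_{t+1}(X_t)=(1-\alpha_t)\Delta_t(X_t)+\alpha_t\gamma\Delta_t(X_{t+1}).$$
The next state is then a lock state, a dead state, or some $c_j$ with $j>L$. Hence $0\le\Delta_{u+1}\le H^{-3}\ell(u)$ at lock and dead states, which gives (4).

*Case (b).* Along the realized trajectory, write $Q_t=Q_t^0+U_t$. Here $Q^0$ follows the critic recursion from zero, and $U\ge0$ follows it from $Q_0$ with zero rewards. The pathwise bounds of case (a) apply to $Q^0-D$, and $\|U_t\|_\infty$ is non-increasing.

Let $t^\circ\le\infty$ be the first $t$ with $\sum_{u\le t}\alpha_u\ge H^4$. The steps $u\le t^\circ$ contribute at most $H^{-5}(H^4+1)\le2/H$ to any logit. If $t^\circ=\infty$, this proves (4).

Otherwise, after step $t^\circ$, replace every entry of $U$ by its minimum with $H^{-3}$. For $t$ in episode $k$ we have $\sum_{u\le t}\alpha_u\le1+3L(m+\Sigma_k)$, so $\ell(u)=1$ for $u>t^\circ$. Thus $\Delta_{u+1}(x)\le2H^{-3}\ell(u)$ for these $u$, and (4) holds for the modified process.

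It remains to show that the replacement is unlikely to change anything. Up to time $t^\circ$, all action probabilities are at least $1/(2K)$. So each pair is visited in any $\tau$ consecutive steps with conditional probability at least $1/(4K)$. Cut $\{1,\dots,t^\circ\}$ into segments of length $\tau$. By monotonicity, the smallest step sizes of the complete segments sum to at least $H^4/\tau-1$. We can therefore form $\lceil H^{5/4}\rceil$ consecutive groups of segments, in each of which this sum is at least $\sqrt H$.

For a group and a pair $x$, the product $\Pi=\prod_u(1-\alpha_u\mathbf 1\{X_u=x\})$ has mean at most $e^{-\sqrt H/(4K)}$. With probability $1-o(1)$, all these products are at most $1/2$. Each group then multiplies $\|U\|_\infty$ by at most $(1+\gamma)/2=1-1/(2H)$. So $\|U_{t^\circ+1}\|_\infty\le He^{-H^{1/4}/2}\le H^{-3}$. $\square$

*Proof of Lemma 5.2:* Since $\bar\alpha_j$ is non-increasing, summation by parts gives $\sum_{l\le j}\bar\alpha_lI_l\ge\Sigma_j/10$ for $j\le k$ on $\mathcal B_k$. Hence, for $u$ in episode $j\le k$,
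$$\prod_{a\ne g}\big(1-z_a(u+1)\big)=\prod_{l\le j}(1-\bar\alpha_lI_l)\le e^{-\Sigma_j/10}.$$
Call episode $j$ early if $\Sigma_j<\sqrt m$, and late otherwise. Let $Z$ be the maximum in the lemma. In an early episode, concavity gives
$$\sum_{a\ne g}z_a(u+1)\ge1-e^{-\Sigma_j/10}\ge\frac{\Sigma_j}{2\sqrt m}=\frac{\sqrt m}2\,\ell_j.$$
So early episodes contribute at most $2KZ/\sqrt m$ to $b_t$. In the first late episode, some $z_a$ is at least $1-e^{-\sqrt m/(10K)}$, and it never decreases. So late episodes contribute at most $(1+o(1))Z$. Altogether, $b_t\le(1+o(1))Z$. $\square$

## B. Proof of Theorem 3.2

Let $B_k=\sum_{j<k}\beta_j$ and $\zeta=2H^{-2}$. With $F$ as in (3), define
$$\Psi_1(B)=(1+\zeta)B,\qquad\Psi_{i+1}(B)=\gamma F(\Psi_i(B))+\zeta B.$$
Each $\Psi_i$ is increasing and convex, vanishes at zero, and satisfies
$$\Psi_i'\ge\gamma^{i-1}\prod_{j<i}F'(\Psi_j)+\zeta.$$

*Comparison.* We claim that, while all rounds are conservative, the logit of $(y_i,g)$ in $\pi_k$ is at most $\Psi_i(B_k)$, and
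$$\hat Q_k(y_i,g)\le\Psi_i'(B_k).\tag{10}$$
Suppose the logit bounds hold up to round $k$. All logits are nonnegative, so $\pi_j(g|y_i)\le F'(\Psi_i(B_k))$ for $j\le k$. Now (C1) and (2) give (10). Convexity of $\Psi_i$ then gives the logit bounds for round $k+1$.

*Delay.* For every real $\theta$,
$$F(\theta)\le\max\{\log(KH),\ \theta-\log K+1/H\}.$$
Put $Y_i=\Psi_i(B)-H\zeta B$. Then $Y_1\le B$. Since $F$ is 1-Lipschitz and $\gamma H+1=H$, we have $Y_{i+1}\le\gamma F(Y_i)$. Iterating,
$$Y_{n+1}\le\max\big\{\log(KH),\ \gamma^nB-(H-1)(1-\gamma^n)(\log K-1/H)\big\}.$$
For $\bar B=(1-2\eta)\gamma^{-n}H\log K$, the second term is negative, so $\Psi_{n+1}(\bar B)=\mathcal O(\log H)$. Let $B^*=(1-\eta)\bar B$. By convexity,
$$\varsigma:=\Psi_{n+1}'(B^*)\le\frac{\Psi_{n+1}(\bar B)}{\eta\bar B}=o(1).$$

*Commitment.* Let $p_0=K^{-(1-2\eta)^2(1-\eta)H}$. Consider the event that one of the first $K^{(1-5\eta)H}$ samples takes $g$ at $s_\star$ while its probability there is at most $p_0$. By a union bound, this event has probability $o(1)$. Outside it, we show by induction over the conservative rounds that
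$$\frac{\pi_k(g|s_\star)}{1-\pi_k(g|s_\star)}\le e^{-(1-2\eta)\gamma^nB_k},\qquad\hat Q_k(s_\star,g)\le\varsigma.$$

The first inequality holds for $k=0$. Assume it for $k$. If $B_k\le B^*$, the second follows from (10). Otherwise $\pi_k(g|s_\star)\le p_0$, so this pair is not tried in round $k$, and the second follows from (C3).

The safe actions have total probability at least $1/2$. By (C2) and (2), their average estimate under $\pi_k$ is at least $\rho-2H^{-2}$. By Jensen's inequality, the log-odds of $g$ decrease by at least
$$\beta_k(\rho-2H^{-2}-\varsigma)\ge(1-2\eta)\gamma^n\beta_k.$$
This gives the first inequality for $k+1$. Hence $\pi_k(g|s_\star)\le1/2$ throughout, and Lemma 4.1 completes the proof. ∎

## C. Proof of Theorem 3.3

We first check that $\tau<\infty$. Starting from $\{s\}$, repeatedly add every state from which all actions enter the current set with positive probability. If this stopped short of $\mathcal S$, some deterministic policy would leave the complement closed, contradicting Assumption 3.1. So $s$ is visited within $|\mathcal S|+1$ steps with probability bounded below, whatever the actions.

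Set
$$B=\frac{4(H\log K+1)}\delta,\qquad\zeta=\frac1{8HB},\qquad p=\min\Big\{\frac{\bar\epsilon}K,\ \max\Big\{\frac\epsilon K,\frac{K^{-H}}3\Big\}\Big\}.$$
Note that $\bar\epsilon=\zeta/(8H^2)$. Let $\iota=C\log(|\mathcal S|KH\tau/(\delta p))$ for a large absolute constant $C$, and choose
$$\alpha=\frac{\zeta^2}{128H^4\iota},\quad N_0=\tau\Big\lceil\frac{16}{\alpha p}\Big\rceil,\quad N=N_0\Big\lceil2H\log\frac{8H}\zeta\Big\rceil,\quad\beta=\frac{\bar\epsilon}{HN},\quad T+1=\Big\lceil\frac B\beta\Big\rceil.$$
Since $\iota=\tilde{\mathcal O}(H)$, we have $T=\tilde{\mathcal O}(\tau H^{16}/(\delta^4p))$, which is the stated bound.

**Lemma C.1.** *With probability at least $1-\delta/(2H)$, for all $N\le t\le T$ and all $(s,a)$ with $\hat\pi_t(a|s)\ge p$,*
$$|Q_{t+1}(s,a)-Q^{\pi_t}(s,a)|\le\zeta.$$

*Proof:* We adapt the contraction argument for asynchronous Q-learning [6, 21] to the frequently played pairs.

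*Noise.* Let $\xi_u$ be $\gamma Q_u(X_{u+1})$ minus its conditional mean given $X_0,\dots,X_u$. Define a table $W$ by $W_0=0$ and $W_{u+1}(X_u)=(1-\alpha)W_u(X_u)+\alpha\xi_u$, keeping the other entries. After a fixed number of visits, an entry of $W$ is a weighted sum of martingale differences bounded by $H$, with squared weights summing to at most $\alpha$. By Azuma's inequality, it exceeds $w:=\zeta/(8H)$ in absolute value with probability at most $2e^{-\iota}$.

*Visits.* Fix $t$, and let $\mathcal U=\{(s,a):\hat\pi_{t-N}(a|s)\ge p/2\}$. Between times $t-N$ and $t$, action probabilities change by a factor of at most $e^{\beta HN}=e^{\bar\epsilon}\le2$. So $\mathcal U$ contains all pairs in the statement. Throughout this window, pairs in $\mathcal U$ have action probability at least $p/4$, and the others have action probability at most $p$.

Divide $\{t-N+1,\dots,t\}$ into blocks of length $N_0$. A pair in $\mathcal U$ is visited in each $\tau$ steps with conditional probability at least $p/8$. By a Chernoff bound, it has fewer than $1/\alpha$ visits in a block with probability at most $e^{-1/(4\alpha)}\le e^{-\iota}$.

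The union of all these bad events has probability at most $3|\mathcal S|K(T+1)^2e^{-\iota}\le\delta/(2H)$. We work outside it.

*Contraction.* Put $E_u=Q_u-W_u-Q^{\pi_t}$. When $X_u=x$, the Bellman equation gives
$$E_{u+1}(x)=(1-\alpha)E_u(x)+\alpha\gamma\sum_{s'}\mathcal P(s'|x)\big[\langle\hat\pi_u,Q_u\rangle-\langle\pi_t,Q^{\pi_t}\rangle\big](s'),$$
where the inner products are over actions. In the window, $\hat\pi_u$ and $\pi_t$ are within total variation distance $2\bar\epsilon$ at every state. So the bracket is at most $\max_{\mathcal U}|E_u|+d$ in absolute value, where
$$d=w+H(Kp+2\bar\epsilon)\le\zeta/(2H).$$
Let $Y_u=(\max_{\mathcal U}|E_u|-Hd)^+$. Since $\gamma(H+1)\le H$, a visit to $x\in\mathcal U$ gives
$$|E_{u+1}(x)|-Hd\le(1-\alpha)\big(|E_u(x)|-Hd\big)+\alpha\gamma Y_u.$$
Thus $Y_u$ is non-increasing. As $(1-\alpha)^{1/\alpha}\le1/2$, each block multiplies it by at most $1-1/(2H)$. It starts at most $2H$, so $Y_{t+1}\le\zeta/4$. The error on $\mathcal U$ is therefore at most $\zeta/4+Hd+w\le\zeta$. $\square$

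We now close the loop between actor and critic, following [8, 17]. We work on the event of Lemma C.1. Let $s\mapsto a_s^*$ be a deterministic optimal policy with state transition matrix $P^*$. Put
$$\mathcal L_t(s)=-\log\pi_t(a_s^*|s),\qquad\Gamma_t(s)=Q^{\pi_t}(s,a_s^*)-V^{\pi_t}(s).$$
We prove by induction that, for all $t\le T+1$ and all $s$,
$$\mathcal L_t(s)+\beta\sum_{u<t}\big(V^*(s)-V^{\pi_u}(s)\big)\le H\log K+1.\tag{11}$$

Suppose (11) holds at all times $u<t$. At these times $\pi_u(a_s^*|s)\ge K^{-H}/e$, so
$$\hat\pi_u(a_s^*|s)\ge\max\{\epsilon/K,\ K^{-H}/3\}\ge p.$$
By Hoeffding's lemma,
$$\mathcal L_u(s)-\mathcal L_{u+1}(s)\ge\beta\big(Q_{u+1}(s,a_s^*)-\langle\pi_u,Q_{u+1}\rangle(s)\big)-\beta^2H^2/8.$$
For $u\ge N$, Lemma C.1 applies to $a_s^*$, and the actions it does not cover have total $\pi_u$-probability at most $2Kp$. The right side is then at least $\beta(\Gamma_u(s)-3\zeta)$. For $u<N$, we use the direct bound $\mathcal L_u-\mathcal L_{u+1}\ge-\beta H\ge\beta(\Gamma_u-2H)$. Summing over $u<t$ and using $\beta t\le2B$ gives
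$$\mathcal L_t+\beta\sum_{u<t}\Gamma_u\le\log K+2\beta HN+6\zeta B\le\log K+1/H.$$

Now apply $G=(I-\gamma P^*)^{-1}$. This matrix dominates the identity entrywise and has row sums $H$. By the performance difference lemma [11], $G\Gamma_u$ is the vector with entries $V^*(s)-V^{\pi_u}(s)$. Since $\mathcal L_t\ge0$, we obtain (11).

At $t=T+1$, (11) bounds the average error of $\pi_0,\dots,\pi_T$ by $\delta/4$. Replacing $\pi_t$ by $\hat\pi_t$ costs at most $\epsilon H^2\le\delta/4$. The failure event of Lemma C.1 contributes at most $\delta/2$ to the expectation. Since $\hat T$ is uniform, the theorem follows. ∎
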